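# Outlier Removal by L1-Norm Super-Resolution under Random Rotations Needs exp(M^{2+o(1)}) Images in the Large-Image Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** L1-norm super-resolution by a factor $M$ removes $K$ outliers exactly once the number $N$ of images exceeds a constant times $M^2K\kappa^4$, where $\kappa$ is the condition number. For random motions and a fixed image size, $\kappa$ tends to 1 as $N$ grows. We study the opposite limit, in which the image size grows first, for known random rigid motions, sinc interpolation and no regularization. With square pixels, the number of images needed per outlier lies between $\exp(cM^2\sqrt{\log M})$ and $\exp(CM^2\log M)$ for $M\ge5$ and any fixed range of angles. With rectangular pixels of almost any aspect ratio, it is $\exp(\Theta(M^2))$. The lower bound comes from an explicit example: for $M=4$ and square pixels, $10^{13}$ sufficiently large images do not guarantee the removal of one contaminated image. When the translations are independent and uniform, we also show that this failure sets in at an image size exponential in $N$.

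**Keywords:** super-resolution, L1-norm, rotated lattices, sums of two squares

## 1 Introduction

### 1.1 Problem Statement and State of the Art

Multi-image super-resolution (SR) computes a high resolution (HR) image from $N$ low resolution (LR) images whose sampling grids have been displaced by camera motion. An $L^1$ data fit is a standard way to make it resist outliers [1]. As in decoding by linear programming [2], the outliers can then be removed exactly, whatever their amplitude.

Traonmilin, Ladjal and Almansa [3] quantified this property. They characterized exact removal by a Non-Concentration Property. For a zoom factor $M$ and $K$ outliers, they obtained a sufficient condition of the form

$$N>C\,M^2K\,\kappa^4, \tag{1}$$

where $\kappa$ is the $L^2$ condition number of the acquisition operator. They also studied outliers that fill whole LR images, and gave a 1D example in which $N$ must grow linearly with $K$. Later work added sparse regularization [4] and developed a robust algorithm for translational motion [5].

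For random motions, $\kappa$ converges to 1 as $N$ grows [6, 7]. This suggests that about $M^2$ images per outlier are enough. However, the image size is fixed in this limit. Translated grids fuse into a periodic pattern, whereas rotated grids fuse into a pattern that changes from place to place. A regularization adapted to such local variations is proposed in [6]. Exact outlier removal depends on the worst place in the image, and we know of no earlier estimate of its cost under rotations that is uniform in the image size.

The closest geometric result is due to Iosevich, Kolountzakis and Matolcsi [8]. They used almost periodicity to show that finitely many rotations of a thickened lattice leave holes arbitrarily far from the origin. The holes available in our setting are only about one LR pixel wide. Our bounds come from the arithmetic of the samples around such a hole.

### 1.2 Contributions

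We show that the factor $\kappa^4$ in (1) cannot be dropped for random rigid motions, and we estimate what must replace it on large images. Let $N^*(M,K)$ be the number of images needed to remove $K$ outliers when the image size tends to infinity. For square pixels and $M\to\infty$, we prove

$$\Big(\frac{\sqrt2}{b}+o(1)\Big)M^2\sqrt{\log M}\ \le\ \log\frac{N^*(M,K)}{K}\ \le\ CM^2\log M, \tag{2}$$

where $b=0.764\ldots$ is the Landau–Ramanujan constant. We do not close the gap of $\sqrt{\log M}$ in (2). For almost every pixel aspect ratio there is no gap, and $\log(N^*/K)$ has order exactly $M^2$. Square pixels are therefore asymptotically worse than generic ones.

**Section 2** describes the model. In **Section 3**, we construct a band-limited image that is almost invisible to all grids rotated about a common point, and we deduce the lower bound. In **Section 4**, we prove the upper bound, which holds for arbitrary translations and for fully contaminated images. **Section 5** gives numerical values and the image size at which the failure appears.

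## 2 Super-Resolution Model with Rigid Motions

### 2.1 Low Resolution Image Generation

Let $M\ge3$ and $L\ge1$ be integers, and let $D=[-L/2,L/2)^2$. We write $\mathcal P_M$ for the space of real $L\mathbb Z^2$-periodic trigonometric polynomials $\sum c_\xi e^{2\pi i\xi\cdot x}$ with frequencies in $[-M/2,M/2]^2$. Norms of such functions are taken on $D$.

An HR image of size $ML\times ML$ is identified with its sinc interpolant. These interpolants form a space $V\subset\mathcal P_M$, which contains every element of $\mathcal P_M$ whose frequencies lie in the open square.

The sensor grid is $G=\mathbb Z\times a\mathbb Z$ with $a\ge1$, and its dual is $G^*=\mathbb Z\times a^{-1}\mathbb Z$. We treat two cases together, using an exponent $\nu$:

- *Square pixels:* $a=1$. We set $\nu=1$.
- *Diophantine pixels:* $a^2$ is irrational and is not a Liouville number, which holds for almost every $a$. We set $\nu=0$.

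Let $R_\theta$ be the rotation of angle $\theta$. Image $i$ has a known angle $\theta_i$ and a known translation $t_i\in\mathbb R^2/G$. It is generated by

$$\Lambda_i=R_{\theta_i}(G+t_i),\qquad A_iu=(u(x))_{x\in\Lambda_i\cap D},\qquad Au=(A_iu)_{i\le N}.$$

Thus every LR image sees the whole scene, which excludes failures caused by uncovered corners. For square pixels and pure translations, $A$ is the operator of [3].

Fix an interval $I$ of length $\alpha\in(0,2\pi]$. By *random motions* we mean that all $\theta_i$ and $t_i$ are independent and uniform in $I$ and $\mathbb R^2/G$ respectively. Constants $c,C$ depend only on $a$ and $\alpha$. Constants $C_M$ may also depend on $M$.

### 2.2 Variational Formulation

Given $w=Au_0+n$, the reconstruction minimizes $\|Au-w\|_1$ over $u\in V$.

**Definition 1.** *$A$ **forgives $K$ outliers** if $u_0$ is the unique minimizer for every $u_0\in V$ and every $n$ supported on at most $K$ samples. It **forgives $K$ images** if the same holds for every $n$ supported on at most $K$ LR images.*

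By [3, Theorem 1], each property is equivalent to the Non-Concentration Property

$$\|(Au)_T\|_1<\|(Au)_{T^c}\|_1 \tag{3}$$

for all $u\in V\setminus\{0\}$ and all admissible supports $T$. We write $\kappa(A)$ for the ratio of the largest to the smallest value of $\|Au\|_2/\|u\|_2$ on $V\setminus\{0\}$.

### 2.3 A Basic Sampling Estimate

We will use Bernstein's inequality $\|\partial_ju\|_1\le\pi M\|u\|_1$ on $\mathcal P_M$, together with the following standard consequence.

**Lemma 1.** *Let $u\in\mathcal P_M$. Tile $D$ by half-open squares $q$ of side $s$, and let $u_q$ be the mean of $u$ on $q$. Then*

$$s^2\sum_q\sup_q|u-u_q|\le\big((1+\pi Ms)^2-1\big)\|u\|_1. \tag{4}$$

*If the points of $Y\subset D$ are at mutual distance at least 1, then*

$$\sum_{x\in Y}|u(x)|\le18M^2\|u\|_1. \tag{5}$$

*Proof.* Let $\Pi_j$ be the average in the $j$-th variable on $q$. We have
$$u-u_q=(1-\Pi_1)\Pi_2u+\Pi_1(1-\Pi_2)u+(1-\Pi_1)(1-\Pi_2)u.$$
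On an interval, a function $v$ differs from its mean by at most $\int|v'|$. Hence
$$\sup_q|u-u_q|\le\int_q\big(s^{-1}|\partial_1u|+s^{-1}|\partial_2u|+|\partial_1\partial_2u|\big).$$
Summing and using Bernstein's inequality gives (4). For $s=1/2$, each square contains at most one point of $Y$. So the sum in (5) is at most $(2+\pi M)^2\|u\|_1\le18M^2\|u\|_1$. $\square$

## 3 Necessary Number of Images

### 3.1 An Image Hidden from Rotated Grids

Let $h=(1/2,a/2)$ and $H=G+h$. This is the sensor grid seen from a pixel corner. Let $n_1<n_2<\cdots$ be the distinct values of $|x|^2$ on $H$. Every rotation of $H$ about the origin lies on the circles of radii $\sqrt{n_j}$.

Put $z_j=(j+1)^2/M^2$, and let $J$ be the largest integer such that $n_j\ge z_j$ for all $j\le J$. We have $J\ge1$ because $n_1\ge1/2$. Also, $J$ is finite. Indeed, the column of $H$ with large abscissa $r$ gives at least $c\sqrt r$ distinct radii in $[r,r+1)$, so $n_j=o(j^2)$. We define

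$$\Gamma(M)=\frac{M^3-M}{2}\prod_{j=1}^J\frac{M^2n_j}{(j+1)^2}. \tag{6}$$

The construction moves finitely many zeros of a band-limited function, a device that goes back to Bond and Cahn [9].

**Lemma 2.** *There is a real radial function $f_M$ on $\mathbb R^2$, with spectrum in $\{|\xi|\le M/2\}$, such that $f_M(0)=1$, $|f_M(x)|\le C_M(1+|x|)^{-3}$ and*

$$\Sigma_M:=\sum_{x\in H}|f_M(x)|<\frac1{\Gamma(M)}.$$

*Proof.* We start from

$$\chi_M(r)=\frac{\sin\pi Mr}{\pi Mr(1-M^2r^2)}=\prod_{j\ge1}\Big(1-\frac{r^2}{z_j}\Big),\qquad |\chi_M(r)|\le\frac{r^{-3}}{\pi(M^3-M)}\quad(r\ge1). \tag{7}$$

Set
$$g(r)=\chi_M(r)\prod_{j\le J}\frac{1-r^2/n_j}{1-r^2/z_j},\qquad f_M(x)=g(|x|).$$
The function $g$ is even and entire, $g(0)=1$, and $|g(w)|\le C_M(1+|w|)^{-3}e^{\pi M|\operatorname{Im}w|}$. So $f_M$ extends to the entire function $g(\sqrt{\zeta_1^2+\zeta_2^2})$ on $\mathbb C^2$. Since $|\operatorname{Im}\sqrt{\zeta_1^2+\zeta_2^2}|\le|\operatorname{Im}\zeta|$, the Paley–Wiener theorem gives the claim on the spectrum.

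Let $x\in H$ and $r=|x|$. If $r^2\le n_J$, then $g(r)=0$. Otherwise $r>1$, and $r^2>n_j\ge z_j$ for all $j\le J$. This gives
$$0<\frac{1-r^2/n_j}{1-r^2/z_j}=\frac{z_j}{n_j}\cdot\frac{r^2-n_j}{r^2-z_j}\le\frac{z_j}{n_j}.$$

By (7), it remains to check that the sum of $|x|^{-3}$ over $H$, without its four shortest vectors, is less than $2\pi$. This sum decreases with $a$, so we take $a=1$. With $\beta$ the Dirichlet beta function,

$$\sum_{k\in\mathbb Z^2\setminus\{0\}}|k|^{-3}=4\zeta(3/2)\beta(3/2)<9.04. \tag{8}$$

The set $\mathbb Z^2\cup H$ is a square lattice of step $2^{-1/2}$. The sum in question is therefore less than $9.04\,(2^{3/2}-1)-4\cdot2^{3/2}<5.3$. $\square$

**Lemma 3.** *For every $a\ge1$, $\log\Gamma(M)\ge M^2/36$. For square pixels, $\log\Gamma(M)\sim(\sqrt2/b)M^2\sqrt{\log M}$ as $M\to\infty$.*

*Proof.* For $X\ge1/2$, at most $(2\sqrt X+1)^2\le12X$ points of $H$ satisfy $|x|^2\le X$. Each norm occurs at least four times, so $n_j\ge j/3$. Thus $n_j/z_j\ge M^2/(12j)\ge3$ for $j\le M^2/36$. The other factors of the product in (6) are at least 1 and the prefactor is at least 12. This proves the first claim.

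For $a=1$, the numbers $2n_j$ are exactly the odd sums of two squares. Landau's theorem [10] states that the number of sums of two squares up to $X$ is asymptotic to $bX/\sqrt{\log X}$. An integer $m$ is such a sum if and only if $2m$ is. Hence $\#\{j:n_j\le X\}\sim bX/\sqrt{\log X}$, and
$$\gamma_j:=\frac{n_j}{(j+1)^2}\sim\frac{\sqrt{\log j}}{bj}.$$
As $M\to\infty$, we have $J\to\infty$ and $M^2\gamma_J\ge1>M^2\gamma_{J+1}$. So $M^2\gamma_J\to1$ and $J\sim(\sqrt2/b)M^2\sqrt{\log M}$. Finally,
$$\sum_{j\le J}\log(M^2\gamma_j)=\sum_{j\le J}\log\frac{\gamma_j}{\gamma_J}+o(J)=\sum_{j\le J}\log\frac Jj+o(J)=J+o(J).\qquad\square$$

### 3.2 Failure of the Non-Concentration Property

We call the angles *generic* if $\sum_iR_{\theta_i}\xi_i\ne0$ whenever $\xi_1,\dots,\xi_N\in G^*$ are not all zero. This excludes countably many null sets, so random angles are almost surely generic.

**Theorem 1.** *Fix $M\ge3$, $1\le K\le N$, generic angles and arbitrary translations.*

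1. *If $N\le K\,\Gamma(M)$, then for all large $L$, $A$ does not forgive $K$ images.*
2. *If $M\ge5$ and $N\le K\,\Gamma(M-2)/2$, then for all large $L$, $A$ does not forgive $K$ outliers.*
3. *Whatever the value of $N$, $\ \liminf_{L\to\infty}\kappa(A)\ge\Gamma(M)/(M\sqrt a)$.*

*Proof.* **Test function.** For items 1 and 3, put $M'=M$, $F=f_M$ and $y=0$.

For item 2, put $M'=M-2$ and let $y$ maximize $|f_{M'}|$. Define
$$F(x)=\frac{f_{M'}(x)\,\chi_2(|x-y|)}{f_{M'}(y)}.$$
As in Lemma 2, $\chi_2(|\cdot|)$ has spectrum in the unit disc. Moreover $|\chi_2|\le1$, because $\chi_2(r)=\int_{-1/2}^{1/2}2\cos^2(\pi\xi)\cos(4\pi r\xi)\,d\xi$. Since $|f_{M'}(y)|\ge1$, we get $|F(x)|\le\min(|f_{M'}(x)|,|\chi_2(|x-y|)|)$.

In all cases, $F(y)=1$, $|F(x)|\le C_M(1+|x|)^{-3}$, and the spectrum of $F$ lies in $\{|\xi|\le M/2\}$. The function
$$\Phi(\theta,\tau)=\sum_{k\in G}|F(R_\theta(k+\tau))|$$
is uniformly continuous on $\mathbb R\times\mathbb R^2/G$, and $\Phi(\theta,h)\le\Sigma_{M'}$ for all $\theta$. For item 2, (7) and (8) also give
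$$\Phi(\theta,R_\theta^{-1}y)\le1+\frac{9.04}{6\pi}<\frac32.$$

**Alignment.** Seen from a point $x$, the $i$-th grid is
$$\Lambda_i-x=R_{\theta_i}(G+\tau_i(x)),\qquad \tau_i(x)=t_i-R_{\theta_i}^{-1}x\in\mathbb R^2/G.$$
We say that $x$ is *$\varepsilon$-aligned* if $\tau_i(x)$ is within $\varepsilon$ of $R_{\theta_i}^{-1}y$ for $i\le K$, and within $\varepsilon$ of $h$ for $i>K$.

Genericity says that no nontrivial character of $(\mathbb R^2/G)^N$ is trivial on the subgroup $\{(R_{\theta_i}^{-1}x)_i:x\in\mathbb R^2\}$. By Kronecker's theorem, this subgroup is dense. So for every $\varepsilon>0$ there is an $\varepsilon$-aligned point $x_0$. It lies in $[-L/4,L/4]^2$ when $L$ is large.

**Periodization.** Given such a point, set
$$u(x)=\sum_{m\in\mathbb Z^2}F(x-x_0+Lm).$$
The transform $\widehat F$ is continuous, so it vanishes for $|\xi|\ge M/2$. Hence $u\in V$. For $x\in D$ and $m\ne0$, we have $|x-x_0+Lm|\ge L\|m\|_\infty/4$. It follows that $|u(x)-F(x-x_0)|\le C_ML^{-3}$ on $D$. Each image has at most $4L^2$ samples.

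Consequently, for each $\eta>0$ there are $\varepsilon\in(0,1/2)$ and $L_0$, depending only on $M,a,\eta$, with the following property. If $L\ge L_0$ and $x_0\in[-L/4,L/4]^2$ is $\varepsilon$-aligned, then:

- for $i>K$, $\|A_iu\|_1\le\Sigma_{M'}+\eta$;
- for $i\le K$, some sample $x_i\in\Lambda_i\cap D$ near $x_0+y$ satisfies $|u(x_i)|\ge1-\eta$;
- in item 2, for $i\le K$, $\|A_iu\|_1\le3/2+\eta$.

**Items 1 and 2.** For item 1, let $T$ consist of the first $K$ images. Then
$$\|(Au)_T\|_1\ge K(1-\eta),\qquad\|(Au)_{T^c}\|_1\le K\,\Gamma(M')(\Sigma_{M'}+\eta).$$
For item 2, let $T$ consist of the $K$ samples $x_i$. Then
$$\|(Au)_T\|_1\ge K(1-\eta),\qquad\|(Au)_{T^c}\|_1\le K\big(\tfrac12+2\eta\big)+\tfrac K2\,\Gamma(M')(\Sigma_{M'}+\eta).$$
Since $\Gamma(M')\Sigma_{M'}<1$, property (3) fails in both cases for an $\eta$ that depends only on $M$ and $a$.

**Item 3.** Use the same construction with $K=0$ and $\Sigma_M+\eta\le1/\Gamma(M)$. Then $\|Au\|_2\le\sqrt N/\Gamma(M)$. The polynomial $u$ has at most $(ML)^2$ frequencies, so Cauchy–Schwarz gives $\|u\|_2\ge|u(x_0)|/M$. As $L\to\infty$, $u(x_0)\to1$, while the constant image satisfies $\|A1\|_2/\|1\|_2\to\sqrt{N/a}$. Comparing the two ratios proves the claim. $\square$

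*Remark 1.* Genericity only served to find $x_0$. Suppose that $t_i=h$ for $i>K$ and $t_i=0$ for $i\le K$. The clean images are then rotations about a common pixel corner, which the contaminated images sample. We can take $x_0=0$, so item 1 holds for all angles and all $L\ge L_0$, with $L_0$ independent of $N$.

## 4 Sufficient Number of Images

We now show that no choice of translations does much more harm than this alignment. We first bound the area left unsampled by rotated grids. We then show that a band-limited image cannot hide in this area.

### 4.1 Holes Left by Rotated Grids

For $n\ge1$, let $\rho(n)$ be the number of $\xi\in G^*$ with $n\le a^2|\xi|^2<n+1$. The only arithmetic input is

$$\sum_{n<2X}\rho(n)^2\le CX\log^\nu(2X)\qquad(X\ge1). \tag{9}$$

For square pixels, $\rho(n)$ counts the representations of $n$ as a sum of two squares. Then (9) follows from the classical asymptotic $\sum_{n\le X}\rho(n)^2\sim4X\log X$ [11].

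For Diophantine pixels, we use the work of Eskin, Margulis and Mozes [12]. Consider a quadratic form of signature $(2,2)$ that is not extremely well approximable. This means that, for some $m$, it is not within $k^{-m}$ of $1/k$ times an integral form for any real $k\ge2$. They show that such a form has at most four rational isotropic planes. They also show that, outside these planes, the integer vectors of norm at most $Z$ at which it takes a value in a fixed bounded interval number $O(Z^2)$. The planes themselves contain $O(Z^2)$ integer vectors of norm at most $Z$.

Our hypothesis on $a^2$ makes this applicable to $a^2k_1^2+k_2^2-a^2k_3^2-k_4^2$. Taking the interval $(-1,1)$ and $Z=C\sqrt X$ gives (9).

The next proof averages the Poisson formula over rotations, as is done for the Steinhaus tiling problem [13]. It also uses Gallagher's argument for the large sieve [14].

**Lemma 4.** *Let $0<\delta\le1/2$ and $\ell\ge1/\delta$, and let $U$ be a measurable subset of a disc of radius $\ell$. Suppose that for each $\theta\in I$, some translate of $R_\theta G$ is at distance at least $\delta$ from $U$. Then*
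$$|U|\le C\,\ell\,\delta^{-1}\log^\nu(1/\delta).$$

*Proof.* Center the disc at 0 and put $v=\widehat{1_U}$. Fix a smooth radial function $\phi$ of integral 1, supported in the open unit disc. The convolution $1_U*\delta^{-2}\phi(\cdot/\delta)$ vanishes on a translate of $R_\theta G$. By Poisson summation,
$$|U|=v(0)\le\sum_{\xi\in G^*\setminus\{0\}}|v(R_\theta\xi)|\,|\widehat\phi(\delta\xi)|\qquad(\theta\in I).$$
The translations no longer appear. Define
$$W(r)=\int_0^{2\pi}|v(r\cos\omega,r\sin\omega)|^2d\omega,\qquad I_n=\Big[\frac{\sqrt n}a,\frac{\sqrt{n+1}}a\Big],\qquad w_n=\max_{I_n}W.$$
We average over $\theta\in I$. Cauchy–Schwarz and the decay of $\widehat\phi$ give

$$|U|\le C\sum_{n\ge1}\rho(n)\sqrt{w_n}\,(1+\delta^2n)^{-2}. \tag{10}$$

Let $X\in\{1,2,4,\dots\}$ and $X\le n<2X$. The interval $I_n$ has length at least $1/(3a\sqrt X)$, so
$$w_n\le\int_{I_n}\big(3a\sqrt X\,W+|W'|\big)\,dr.$$
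On $I_n$ we have $r\ge\sqrt X/a$. Plancherel's theorem gives $\|v\|_2^2=|U|$ and $\|\nabla v\|_2\le2\pi\ell|U|^{1/2}$, with norms on $\mathbb R^2$. Passing to polar coordinates, we obtain
$$\sum_{X\le n<2X}w_n\le\frac a{\sqrt X}\Big(3a\sqrt X\|v\|_2^2+2\|v\|_2\|\nabla v\|_2\Big)\le C\Big(1+\frac\ell{\sqrt X}\Big)|U|.$$
We apply Cauchy–Schwarz and (9) to each dyadic block of (10):
$$|U|^{1/2}\le C\sum_X\frac{\big[(X+\ell\sqrt X)\log^\nu(2X)\big]^{1/2}}{(1+\delta^2X)^2}\le C\big[(\delta^{-2}+\ell\delta^{-1})\log^\nu(1/\delta)\big]^{1/2}.$$
The last step sums a geometric series on each side of $X=\delta^{-2}$. Since $\ell\ge1/\delta$, the lemma follows. $\square$

### 4.2 A Sampling Inequality

We need a planar case of Yomdin's discrete Remez inequality [15]. We include the argument to fix the constants. It uses two classical facts about a real polynomial $P$ of degree at most $d\ge1$ in two variables:

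- For a square $Q$ and a measurable $\Omega\subset Q$, $\ \max_Q|P|\le(8|Q|/|\Omega|)^d\sup_\Omega|P|$ [16].
- The zero set of $P$ has at most $d(2d-1)$ connected components [17].

**Lemma 5.** *Divide a closed square $Q$ into $m^2$ equal closed cells, where $m=100d$. If a finite set $Y\subset Q$ meets at least half of the cells, then $\max_Q|P|\le32^d\max_Y|P|$ for every real polynomial $P$ of degree at most $d$.*

*Proof.* Take $\lambda>\max_Y|P|$ such that $P^2-\lambda^2$ does not vanish identically on any of the $2(m+1)$ grid lines. This excludes finitely many $\lambda$.

The set $\{P^2=\lambda^2\}$ meets each grid line in at most $2d$ points, so it meets the boundaries of at most $16d(m+1)$ cells. Any other cell that it meets contains one of its components in its interior. There are at most $8d^2$ such cells. In total, it meets fewer than $m^2/4$ cells.

Thus at least $m^2/4$ cells meet $Y$ and avoid $\{P^2=\lambda^2\}$. We have $|P|<\lambda$ on these cells, so $\max_Q|P|\le32^d\lambda$. Let $\lambda$ decrease to $\max_Y|P|$. $\square$

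We now combine a Remez inequality with Bernstein's inequality, in the spirit of Kovrijkine [18].

**Proposition 1.** *There are $\ell_0\le CM\log^\nu M$ and an integer $B\le CM^2\log^\nu M$ with the following property. Split $I$ into $B$ equal intervals, and let $\mathcal S$ be a set of images with an angle in each of them. Then, for all translations, all $L\ge\ell_0$ and all $u\in\mathcal P_M$,*
$$\|u\|_1\le\exp(CM^2\log^\nu M)\sum_{i\in\mathcal S}\|A_iu\|_1.$$

*Proof.* Put $\delta=10^{-7}/M$, $\ell_0=C_1M\log^\nu M$ and $B=\lceil2\alpha\ell_0/\delta\rceil$. The constant $C_1\ge10^7$ is chosen below.

Tile $\overline D$ by closed squares $Q$ of a common side $\ell\in[\ell_0,2\ell_0]$, with centers $x_Q$. Let $Y_Q$ be the set of points of $\bigcup_{i\in\mathcal S}\Lambda_i$ in the interior of $Q$. Put $d=\lceil2000M\ell\rceil$ and divide each $Q$ into $(100d)^2$ cells. Their side is at least $8\delta$.

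**The set $Y_Q$ meets at least half of the cells.** Suppose it does not. In each cell missed by $Y_Q$, take the concentric square of half the side, and let $U$ be the union of these squares. Then $|U|\ge\ell^2/8$, and $U$ is at distance at least $2\delta$ from each $\Lambda_i$, $i\in\mathcal S$.

Every $\theta\in I$ is within $\delta/\ell$ of some $\theta_i$ with $i\in\mathcal S$. A rotation of angle $\pm(\theta-\theta_i)$ about $x_Q$ moves the points of $Q$ by at most $\delta$. Rotating $\Lambda_i$ about $x_Q$ therefore gives a translate of $R_\theta G$ at distance at least $\delta$ from $U$. Lemma 4 yields $\ell^2/8\le C\ell M\log^\nu M$, with $C$ independent of $C_1$. This is false when $C_1$ is large enough.

**Passing to polynomials.** On $Q$, the function $u$ differs from its Taylor polynomial of degree $d$ at $x_Q$ by at most
$$e_Q=\sum_{|\mu|>d}\frac{(\ell/2)^{|\mu|}}{\mu!}|\partial^\mu u(x_Q)|.$$
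By (5) and Bernstein's inequality,
$$\sum_Qe_Q\le18M^2\|u\|_1\sum_{m>d}\frac{(\pi M\ell)^m}{m!}\le18M^2\,200^{-d}\|u\|_1,$$
because $e\pi M\ell/m<1/200$ for $m>d$.

Lemma 5, applied to the Taylor polynomial, gives $\max_Q|u|\le32^d(\max_{Y_Q}|u|+2e_Q)$. Summing over $Q$,
$$\|u\|_1\le\ell^2\,32^d\sum_{i\in\mathcal S}\|A_iu\|_1+36M^2\ell^2(0.16)^d\|u\|_1.$$
The last coefficient is at most $d^2(0.16)^d\le1/2$, so that term can be absorbed on the left. We conclude with $d\le CM^2\log^\nu M$. $\square$

### 4.3 Sufficient Condition for Forgiveness

**Theorem 2.** *Let $M\ge3$, and let the angles be independent and uniform in $I$. Put $E=CM^2\log^\nu M$, with $C=C(a,\alpha)$ large enough. With probability at least $1-Ee^{-N/E}$, the following hold simultaneously for all translations and all $L\ge E/M$:*

1. *$A$ forgives $K$ images whenever $N\ge Ke^E$;*
2. *$\kappa(A)\le e^E$.*

*Proof.* Apply Proposition 1 with $2M$ in place of $M$. By Chernoff's bound, each of the $B$ intervals contains at least $N/(2B)$ angles, except with probability $Be^{-N/(8B)}$. We can then form at least $N/(2B)$ disjoint sets $\mathcal S$. Adding their inequalities and using (5), we get, for all $u\in\mathcal P_{2M}$,

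$$\|Au\|_1\ge Ne^{-C'M^2\log^\nu M}\|u\|_1,\qquad\|A_iu\|_1\le72M^2\|u\|_1. \tag{11}$$

If $N\ge Ke^E$ and $u\ne0$, any $K$ images carry less than half of $\|Au\|_1$. This is (3).

For item 2, let $u\in V$. Then $u^2\in\mathcal P_{2M}$, $\|u^2\|_1=\|u\|_2^2$ and $\|A(u^2)\|_1=\|Au\|_2^2$. It suffices to apply (11) to $u^2$. $\square$

For random motions, let $N^*(M,K)$ be the least $N$ such that
$$\liminf_{L\to\infty}\ \mathbb P(A\text{ forgives }K\text{ outliers})\ge1/2.$$

**Corollary 1.** *For $M\ge5$ and $K\ge1$,*
$$\tfrac12K\,\Gamma(M-2)<N^*(M,K)\le K\exp(CM^2\log^\nu M).$$
*In particular, (2) holds for square pixels, uniformly in $K$. For Diophantine pixels,*
$$cM^2\le\log\big(N^*(M,K)/K\big)\le CM^2.$$
*The same bounds hold for the number of images needed to forgive $K$ images.*

*Proof.* For the lower bound, apply Theorem 1 with $\min(K,N)$ outliers. Almost surely, forgiveness fails for all large $L$, so its probability tends to 0. Theorem 2 gives the upper bound, since forgiving $K$ images implies forgiving $K$ outliers. Lemma 3 gives the stated orders. $\square$

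## 5 Numerical Values and Image Size

### 5.1 Small Zoom Factors

For square pixels, $2n_j=1,5,9,13,17,25,29,37,\dots$, and (6) is a finite product of rational numbers.

| $M$ | $J$ | $2n_J$ | $\prod_{j\le J}n_j/z_j$ | $\Gamma(M)$ |
|---|---|---|---|---|
| 3 | 21 | 109 | $\approx1.0\cdot10^4$ | $>10^5$ |
| 4 | 44 | 257 | $\approx4.0\cdot10^{11}$ | $>10^{13}$ |

With generic angles and large enough images, $10^5$ images at zoom 3 do not forgive one contaminated image. Neither do $10^{13}$ images at zoom 4. At zoom 6, $5\cdot10^{12}$ images do not forgive a single outlying pixel.

### 5.2 Size at Which the Failure Appears

For random motions, the failure needs very large images. The first item below is a standard cell-counting argument; see [19] for this approach to random sampling.

**Proposition 2.** *Let the motions be random.*

1. *If $N>240aM^2K$, then $A$ forgives $K$ images with probability at least $1-(20ML)^2e^{-N/(3200aM^2)}$.*
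2. *There is $C_M$ such that, under the conditions on $M,K,N$ in item 1 or 2 of Theorem 1, the corresponding failure has probability at least $1-L^{-1/8}$ whenever $L\ge C_M^N$.*

*Proof.* 1. Tile $D$ by squares $q$ of side $s=1/(20M)$. Each image samples a given square with probability $s^2/a$. By Chernoff's bound and a union bound, every square receives at least $Ns^2/(2a)$ samples with the stated probability. By (4),
$$s^2\sum_q\inf_q|u|\ge\big(3-2(1+\pi/20)^2\big)\|u\|_1\ge0.3\|u\|_1.$$
So $\|Au\|_1\ge0.15N\|u\|_1/a$. Together with (5), this gives (3).

2. It suffices to find an $\varepsilon$-aligned point in $[-L/4,L/4]^2$, where $\varepsilon=\varepsilon(M,a)$ comes from the proof of Theorem 1. Take at least $L/4$ candidate points in this square, at mutual distance at least $\sqrt L$. Each is aligned with probability $p^N$, where $p=\pi\varepsilon^2/a$.

Let $c_\xi$ be the Fourier coefficients of the indicator of an $\varepsilon$-disc in $\mathbb R^2/G$. Thus $c_0=p$ and $\sum|c_\xi|^2=p$. One image meets its alignment condition at two distinct candidates $x,x'$ with probability
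$$\sum_{\xi\in G^*}|c_\xi|^2\,\frac1\alpha\int_Ie^{2\pi iR_\theta\xi\cdot(x-x')}d\theta\le p^2+CpL^{-1/4}.$$
Here we used van der Corput's bound $|\int_Ie^{i\lambda\cos(\theta-\theta_0)}d\theta|\le C\lambda^{-1/2}$. The images are independent. By Chebyshev's inequality, the probability that no candidate is aligned is at most
$$\frac4{Lp^N}+\big(1+Cp^{-1}L^{-1/4}\big)^N-1.$$
This is at most $L^{-1/8}$ when $L\ge C_M^N$ and $C_M$ is large enough. $\square$

So for $240aM^2K<N\le K\Gamma(M)$, forgiveness of $K$ images is lost when $\log L$ reaches the order of $N$, up to constants that depend on $M$, $a$ and $\alpha$.

## 6 Conclusion

We have estimated how far the sufficient condition of [3] can be improved for rigid motions. Uniformly in the image size, the cost of one outlier is $\exp(M^{2+o(1)})$ randomly moved images. A fully contaminated image obeys the same bounds. Adding images does not repair the conditioning either: for every $N$ and generic angles, its lower limit on large images is at least $\Gamma(M)/(M\sqrt a)$.

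Independent uniform translations postpone the failure to exponentially large images. Rotation of the clean images about a common pixel corner can produce it at a size independent of $N$.

The exponent has order exactly $M^2$ for Diophantine pixels. For square pixels, our lower bound counts the sums of two squares, while our upper bound uses the second moment of their representation numbers. We expect $M^2\sqrt{\log M}$ to be the true order, but we have not proved it.
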